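\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate,1]{label=(\alph*),itemsep=2pt}

\newcommand{\Greedy}[1]{\textsc{Greedy}[#1]}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[\,#1\,\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Balls and Bins with Oblivious Deletions:\\ Two Choices Can Be Worse than One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \Greedy{2} strategy on $n$ bins under an oblivious sequence of insertions and deletions that keeps at most $m$ balls in the system. The \emph{overload} is the maximum load minus $m/n$. Bansal and Kuszmaul showed that deletions can make \Greedy{2} as bad as a single random choice. We show that they can make it much worse. For large $n$ and $m\ge n^{7+\epsilon}$, the worst-case overload on sequences of length $\mathrm{poly}(m)$ is $\Theta(\sqrt{mn\log m})$. This is $n$ times the bound that a single choice guarantees.

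Our upper bound holds for all $m$ and $n$. Our lower bounds hold for large $n$, with probability at least $0.9$ at a prescribed time. They exceed the single-choice overload polynomially once $m\ge n^{5+\epsilon}$, and they give overload $\Omega(\sqrt{m/n})$ for all $m\ge n\ln^4n$. They use only two types of balls, a fixed schedule, and deletions that remove a uniformly random ball of a given type. With one type and insertion probabilities bounded away from $0$ and $1$, Berenbrink, Friedetzky, Kling and Nagel proved an overload of $\log\log n+O(1)$.
\end{abstract}

\section{Introduction.}

Few results in randomized load balancing are used as widely as the power of two choices. If each of $m\ge n\ln n$ balls goes to one of $n$ bins at random (\Greedy{1}), the fullest bin exceeds the average by $\Theta(\sqrt{(m/n)\log n})$. If each ball samples two bins and takes the emptier one (\Greedy{2}), the excess drops to $\log\log n+O(1)$, however large $m$ is~\cite{ABKU99,BCSV06}. Both bounds hold with high probability in $n$. In most applications, however, jobs finish and keys expire, so one would like to know what the second choice is worth when balls also leave.

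\paragraph{Balls-into-Bins with Deletions.}
Two results frame this question in the heavily loaded case. Berenbrink, Friedetzky, Kling and Nagel~\cite{BFKN25} let each step be an insertion with probability $\beta(t)$ and otherwise a deletion of a random ball (or from a random non-empty bin). If $\beta(t)$ is bounded away from $0$ and $1$, then at any given time the maximum load is, with high probability, at most $\log\log n+O(1)$ above the highest average so far. They read this as evidence that \Greedy{2} copes with deletions that are not adversarial. Bansal and Kuszmaul~\cite{BK22} let an oblivious adversary choose the deleted balls. On four bins they force an overload of $\Omega(\sqrt m)$, which is the overload of \Greedy{1}.

This leaves open how bad \Greedy{2} can get. The upper bound on its overload given by~\cite{CFM98,V03} is $O(m/n+\log\log n)$. It also leaves open whether the failure occurs when the average load is small compared with $n$, and how far one must move from uniformly random deletions to see it.

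\paragraph{Results in a Nutshell.}
We give the balls of~\cite{BFKN25} one of two colours, say for two job classes. A fixed schedule specifies, for each step, a colour and whether to insert a ball of that colour or delete a \emph{uniformly random} one. We show that such a schedule can make \Greedy{2} worse than \Greedy{1} by a factor of order $n$. For $m\ge n^{7+\epsilon}$, no oblivious adversary with polynomially many steps can do more damage, up to a constant factor. We also show that the double-logarithmic guarantee already fails at polylogarithmic average load.

\subsection{Our Contribution.}

An \emph{oblivious sequence} is a list of operations, fixed in advance, each of which inserts a new ball or deletes a named ball. It starts from empty bins. It has \emph{capacity} $m$ if at most $m$ balls are ever present at once. Each inserted ball samples two bins independently and uniformly and joins the less loaded one, with ties broken at random. Balls are never moved or reinserted. We write $x=(x_1,\dots,x_n)$ for the load vector, $x(S)=\sum_{i\in S}x_i$, and $|x|$ for the total load. The \emph{overload} is $x_{\max}-m/n$ and the \emph{discrepancy} is $x_{\max}-|x|/n$.

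A \emph{two-colour schedule} is as described above. The allocation rule ignores colours. In our schedules, every run of deletions continues until the colour is exhausted. The order of deletions within a run is then irrelevant, so these schedules can also be read as deterministic oblivious sequences. Define
\begin{equation}\label{eq:Delta}
\Delta(m,n)=
\begin{cases}
\sqrt{m/n} & \text{if } m\le n^5,\\
m/n^3 & \text{if } n^5\le m\le n^7,\\
\sqrt{mn\ln(em/n^7)} & \text{if } m\ge n^7.
\end{cases}
\end{equation}
Our results are as follows.
\begin{enumerate}
\item\label{r:lower} Let $n$ be large and $m\ge n\ln^4n$. There is a two-colour schedule of capacity $m$ and length at most $m^3$ that ends with overload $\Omega(\Delta(m,n))$ with probability at least $0.9$ (Theorem~\ref{thm:lower}).
\item\label{r:upper} For all $m$ and $n\ge2$, on every oblivious sequence of capacity $m$ and length $T$, the overload never exceeds $4\sqrt{mn\ln(2nT/\delta)}$, with probability at least $1-\delta$ (Theorem~\ref{thm:upper}).
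\item\label{r:fifo} Let $n$ be large and $m\ge n\ln^4n$. There is a sequence of capacity $m$ and length at most $m^3$ that deletes batches of balls in first-in-first-out order and ends with discrepancy $\Omega(m/n)$ with probability at least $0.9$ (Theorem~\ref{thm:fifo}).
\end{enumerate}
For fixed $\epsilon>0$ and $m\ge n^{7+\epsilon}$, results~\ref{r:lower} and~\ref{r:upper} match: the worst-case overload on sequences of length $m^k$, for any fixed $k\ge3$, is
\[
\Theta\bigl(\sqrt{mn\log m}\bigr).
\]
On the same sequences, a Chernoff bound shows that \Greedy{1} keeps the overload $O(\sqrt{(m/n)\log m})$ throughout. At $m=n^7$ the lower bound is $\Omega((m/n)^{2/3})$, so the overload of \Greedy{2} has no bound of the form $\sqrt{m/n}\cdot\mathrm{polylog}(m)$. For $m\le n^{7-\epsilon}$ our bounds differ by a polynomial factor, and we do not determine the worst case there.

Our schedules have $\beta(t)\in\{0,1\}$, which the hypotheses of~\cite{BFKN25} exclude. The reversal is nevertheless due to the second colour. With one colour, \Greedy{2} is majorized by \Greedy{1} on every schedule. This follows from the insertion coupling of~\cite{ABKU99} and the deletion coupling of~\cite[Appendix~A]{BFKN25}, run with the same ball index in both processes. We do not use this remark below.

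\paragraph{Main Technical Contributions and Proof Idea.}
A set $S$ of bins must accept every ball whose two samples lie in $S$. We say that a ball \emph{crosses into} $S$ if exactly one of its samples lies in $S$ and it is placed there. Both bounds come from counting such balls.

The lower bound has two phases. The first repeatedly inserts a batch and then deletes the previous one. Since \Greedy{2} levels the bins, each batch is the mirror image of its predecessor, up to a small error. The errors are nearly independent and are never corrected, so the load profile of a batch performs a random walk. After about $(m/n)^2$ batches its loads are spread over a range of order $m/n$. This fixes an order on the bins, which the schedule does not need to know.

The second phase is a ratchet. We arrange that, for most $j$, the first $j$ bins in this order reach their fair share at full capacity just from the balls they must accept. We then repeatedly fill the system with blue balls, add one red ball, and delete the blue ones. The blue balls disturb the order temporarily, so the red ball sometimes crosses into the first $j$ bins. The disturbance disappears with the blue balls, but the red ball stays. No later placement can compensate for it, because it comes on top of the forced balls. These misplacements accumulate until the loads are too far apart for the blue balls to reorder them. For large $m$ this happens when \emph{neighbouring} bins differ by about $\sqrt{(m/n)\log m}$, and $n$ such gaps add up to $\sqrt{mn\log m}$. The upper bound, an induction over all subsets of bins, shows that no sequence gets further.

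\subsection{Related Work.}

\paragraph{Multiple Choice.}
\Greedy{$d$} was analysed in~\cite{ABKU99} for $m=n$ and in~\cite{BCSV06} for all $m$. Our Lemma~\ref{lem:flat} is a pairwise version of the exponential potential of Peres, Talwar and Wieder~\cite{PTW15}. Lemma~\ref{lem:forget} is a version, for labelled bins, of the short memory lemma of~\cite{BCSV06}, and uses its path coupling (see also~\cite{C00}). We prove both in the form we need.

\paragraph{Processes with Deletions.}
The closest work is~\cite{BK22}. Besides the bound for four bins, it indicates a lower bound of the form $\sqrt m/\mathrm{poly}(n)$ for general $n$. We take two ideas from it. One is the plan of first building an imbalance and then converting it into overload. The other is the step of inserting a biased batch, filling up, and deleting that batch, which we use in Lemma~\ref{lem:calib}. The ratchet is what takes us beyond the single-choice bound. Other two-choice rules avoid the problem. The rule \textsc{ModulatedGreedy} of~\cite{BK22} has overload $O(\log m)$, and constant overload is possible if balls may be moved~\cite{BKSS26}.

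\paragraph{Outdated Information.}
Greedy choices are known to hurt when they are based on stale loads~\cite{M00,LS23}. Here every comparison is exact and current.

\section{Upper Bound via Crossing Balls.}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $\delta\in(0,1)$. On any oblivious sequence of capacity $m$ and length $T$, with probability at least $1-\delta$, \Greedy{2} satisfies
$x_{\max}\le m/n+4\sqrt{mn\ln(2nT/\delta)}$ at all times.
\end{theorem}

Throughout the paper let $h=m/n$. A ball inserted in state $x$ goes to bin $i$ with probability
\begin{equation}\label{eq:p}
p_i(x)=\frac1{n^2}\Bigl(n+\sum_{l=1}^n\sgn(x_l-x_i)\Bigr)\le\frac2n .
\end{equation}
For a ball $b$, let $p^b$ be this vector at the time $b$ is inserted.

\begin{lemma}\label{lem:noise}
Fix a set $\mathcal B$ of at most $m$ balls, a bin $i$, and $\lambda>0$. With probability at least $1-2e^{-\lambda}$, the number of balls of $\mathcal B$ placed in $i$ is within $2\sqrt{h\lambda}+\lambda$ of $\sum_{b\in\mathcal B}p^b_i$.
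\end{lemma}
\begin{proof}
The difference is a sum of martingale differences bounded by $1$. By~\eqref{eq:p}, their conditional variances sum to at most $2h$. Freedman's inequality~\cite{F75} bounds the probability of a deviation $a$ by $2\exp(-a^2/(4h+2a/3))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\lambda=\ln(2nT/\delta)\ge1$ and $g=2\sqrt{h\lambda}+\lambda$. If $n\lambda>m$, then $x_{\max}\le m\le\sqrt{mn\lambda}$, so assume $n\lambda\le m$. At each time let $y=\sum_bp^b$, summed over the balls present. This set of balls is fixed by the sequence. By Lemma~\ref{lem:noise}, with probability at least $1-\delta$ we have $\|x-y\|_\infty\le g$ at all times. Assume this holds, and define
\[
Q(S)=y(S)-|x|\frac{|S|^2}{n^2}=\sum_{b\text{ present}}\Bigl(p^b(S)-\frac{|S|^2}{n^2}\Bigr).
\]
The summand for $b$ is the conditional probability that $b$ crosses into $S$, so it lies in $[0,1]$. Let $K=m/n^2+g+1$. We claim that at all times
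\begin{equation}\label{eq:barrier}
Q(S)\le K|S|(n-|S|)\qquad\text{for all }S\subseteq[n].
\end{equation}
This holds initially, and deletions do not increase $Q$. Suppose an insertion causes the first violation, for a set $S$ of size $k$. Just before it, $Q(S)>Kk(n-k)-1$. The new ball can cross into $S$, so there are $i\in S$ and $j\notin S$ with $x_i\le x_j$. Hence $y_i\le y_j+2g$, and at that moment
\[
Q(S\setminus\{i\})+Q(S\cup\{j\})=2Q(S)+y_j-y_i-\frac{2|x|}{n^2}>2Kk(n-k)-2K .
\]
But~\eqref{eq:barrier} still holds at that moment, and it bounds the left side by $2Kk(n-k)-2K$. This contradiction proves~\eqref{eq:barrier}.

Taking $S=\{i\}$ gives $y_i\le m/n+(n-1)(g+1)$. Thus $x_i-m/n\le n(g+1)\le4\sqrt{mn\lambda}$.
\end{proof}

\section{Flattening \& Forgetting under Insertions.}\label{sec:tools}

For the rest of the paper, $n$ is larger than a suitable absolute constant and $m\ge n\ln^4n$. All asymptotic notation is for $n\to\infty$, uniformly in $m$. We put
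\[
L=\ln m,\qquad \Lambda=800L,\qquad g=7\sqrt{hL},\qquad N=n\lfloor h/2\rfloor .
\]
Then $h\ge L^4/16$, so $\Lambda L=o(g)$ and $g=o(h)$. The deviation in Lemma~\ref{lem:noise} exceeds $g$ with probability at most $2m^{-10}$. In particular, a bin receives more than $2|\mathcal B|/n+g$ balls of $\mathcal B$ with at most that probability. The \emph{range} of a set of bins is its largest load minus its smallest. The \emph{centred} load vector has entries $x_i-|x|/n$.

This section concerns insertions only. Let $\nu$ be the law of the centred load vector after $N$ insertions into empty bins. We show that a batch of $N$ balls erases a sizeable imbalance and leaves an almost independent sample of $\nu$.

\begin{lemma}\label{lem:walk}
Let $D_t$ be an adapted process on the non-negative integers with steps in $\{-1,0,1\}$. Suppose that, while positive, it is always at least as likely to decrease as to increase. Then it makes $r$ non-zero steps without reaching $0$ with probability at most $D_0/\sqrt r$.
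\end{lemma}
\begin{proof}
The non-zero steps are dominated by those of a simple random walk $(S_r)$. By the reflection principle, the probability is at most $\Prob{-D_0<S_r\le D_0}$. That interval contains $D_0$ values of the right parity, each of probability at most $1/\sqrt r$.
\end{proof}

By~\eqref{eq:p}, the lemma applies to $|x_i-x_j|$, which moves whenever $i$ or $j$ receives a ball. We also use the following \emph{tie symmetry}: from the first time at which $x_i=x_j$, the law of the subsequent insertions is invariant under exchanging $i$ and $j$.

\begin{lemma}\label{lem:flat}
Let $G$ be a set of at least $n/2$ bins with range at most $D$. Let $V$ be the average of $\cosh((x_i-x_j)/64)$ over all pairs of distinct bins in $G$. After $t\ge16nD$ insertions we have $\E V\le3$, and $G$ has range at most $\Lambda$ with probability at least $1-m^{-10}$.
\end{lemma}
\begin{proof}
Let $\alpha=1/64$. Before a given step, number the bins of $G$ by non-increasing load, and put $w_{ij}=\sinh(\alpha(x_i-x_j))$ for $i<j$. If $x_i>x_j$, then~\eqref{eq:p} gives $p_j-p_i\ge(j-i)/n^2$. So the expected change of the term for the pair $i<j$ is
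\[
(p_i+p_j)(\cosh\alpha-1)\cosh(\alpha(x_i-x_j))-(p_j-p_i)w_{ij}\sinh\alpha
\le\frac{4\alpha^2}{n}\cosh(\alpha(x_i-x_j))-\frac{\alpha(j-i)}{n^2}w_{ij}.
\]
The weights $w_{ij}$ are non-decreasing in $j$ and non-increasing in $i$. Apply Chebyshev's sum inequality once for each fixed $i$ and once for each fixed $j$, and add the results:
\[
2\sum_{i<j}(j-i)w_{ij}\ge\sum_{i<j}\Bigl(\frac{|G|-i+1}2+\frac j2\Bigr)w_{ij}\ge\frac n4\sum_{i<j}w_{ij}.
\]
Since $\sinh\ge\cosh-1$ on $[0,\infty)$, the expected change of $V$ is at most
\[
\frac{4\alpha^2}{n}V-\frac{\alpha}{8n}(V-1)=-\frac{V-2}{1024n}.
\]
Hence $\E V\le2+e^{D/64-t/(1024n)}\le3$. The range of $G$ is at most $64\ln(n^2V)$, so Markov's inequality gives the second claim.
\end{proof}

\begin{lemma}\label{lem:forget}
Let $z$ be a load vector of range at most $h/70$, where $|z|\le m$ is a multiple of $n$. After $N$ insertions starting from $z$, the law of the centred load vector is within total variation distance $m^{-7}$ of $\nu$.
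\end{lemma}
\begin{proof}
We first ignore the labels of the bins. The sorted vector evolves by adding a ball at position $I$, where $\Prob{I=i}=(2i-1)/n^2$, and sorting again. Call $x$ and $x'$ \emph{adjacent} if $x'$ arises from $x$ by replacing two loads $a+1,b$ with $a,b+1$, where $a>b$. When sorted, they differ in exactly two positions $r<s$, which hold these values. Run both with the same $I$. If $I=r$ then $a$ increases, if $I=s$ then $b$ increases, and otherwise neither changes. So Lemma~\ref{lem:walk} applies to $a-b$, and the sorted vectors coincide once $a=b$.

Suppose both start with range at most $h/70$. By Lemma~\ref{lem:flat}, with probability at least $1-m^{-9}$ both have range at most $\Lambda$ throughout the second half of the $N$ steps. On this event, if they do not coalesce, then $a-b\le\Lambda$ throughout that half. Moreover $b$, which stays within $\Lambda$ of the average, increases at least $h/5$ times. By Lemma~\ref{lem:walk}, each block of $\lceil4\Lambda^2\rceil$ moves of $a-b$ that starts from a value at most $\Lambda$ avoids $0$ with probability at most $1/2$. So coalescence fails with probability at most $m^{-9}+2^{-\Omega(h/L^2)}\le2m^{-9}$.

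Repeatedly moving a ball from a fullest to an emptiest bin connects $z$ to the balanced vector through at most $m$ adjacent pairs, and never increases the range. Thus the sorted outcomes from $z$ and from the balanced vector are within distance $2m^{-8}$.

The same block argument shows that any two given bins tie at some time with probability at least $1-2m^{-9}$. By tie symmetry, a transposition of labels changes the law of the outcome by at most $2m^{-9}$, and any permutation changes it by at most $2nm^{-9}$. The law is therefore within $2nm^{-9}$ of its symmetrization. The symmetrization is determined by the sorted law, and $\nu$ is symmetric. The total distance is at most $2m^{-8}+2nm^{-9}\le m^{-7}$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $W^{(r)}$ be the sum of the first $r$ of a sequence of independent samples of $\nu$, taken with arbitrary fixed signs.
\begin{enumerate}
\item For $0<a\le512R$ we have $\Prob{\max_{r\le R}|W_i^{(r)}|\ge a}\le2\exp(-a^2/(2^{16}R))$.
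\item For $i\ne j$ and every integer $w$ we have $\Prob{W_i^{(R)}-W_j^{(R)}=w}=O(1/\sqrt R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A sample $\xi$ of $\nu$ is an exchangeable integer vector with sum zero. Lemma~\ref{lem:flat} gives $\E\cosh((\xi_i-\xi_j)/64)\le3$. Since $\xi_i=\frac1n\sum_j(\xi_i-\xi_j)$, Jensen's inequality gives $\E\cosh(\xi_i/64)\le3$.

(a) We have $\E\xi_i=0$ and $e^u\le1+u+2(\cosh u-1)$. Also $\cosh(\theta u)-1\le\theta^2(\cosh u-1)$ for $|\theta|\le1$. Hence $\E e^{s\xi_i}\le\exp(2^{14}s^2)$ for $|s|\le1/64$. Apply Doob's inequality with $s=\pm a/(2^{15}R)$.

(b) Let $\xi'$ be the centred vector $n$ insertions before the end. Independently of $\xi'$, the last $n$ balls all fail to sample bin $i$ with probability at least $1/16$, and then $\xi_i=\xi'_i-1$. So
\[
\E|\xi_i-\xi_j|\ge\E|\xi_i|\ge\tfrac1{16}\E|\xi_i'-1|\ge\tfrac1{16}.
\]
The second moment of $\xi_i-\xi_j$ is $O(1)$, so $\Prob{\xi_i\ne\xi_j}=\Omega(1)$ by Cauchy--Schwarz. Thus $\Omega(R)$ of the summands of $W_i^{(R)}-W_j^{(R)}$ are non-zero, except with probability $e^{-\Omega(R)}$. Given their absolute values, their signs are independent and uniform. By the Erd\H{o}s--Littlewood--Offord inequality~\cite{E45}, a randomly signed sum of $k$ non-zero numbers takes any given value with probability at most $1/\sqrt k$.
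\end{proof}

\section{Spreading the Loads via Rolling Expiry.}\label{sec:fifo}

An \emph{expiry round} starts with balls of at most one colour present. It inserts a batch of the other colour and then deletes all older balls. A \emph{long} round inserts $N$ balls and a \emph{short} round inserts $n\lfloor h/500\rfloor$. An \emph{epoch} consists of $\lfloor c_0h^2/L\rfloor$ long rounds followed by one short round. \emph{Phase~1} consists of $\lfloor L\rfloor$ epochs. It has capacity $m$ and length at most $m^3/2$, and it can delete in first-in-first-out order.

Here $c_0$ is a small absolute constant. A second one, $\eta\le1/10$, is chosen after $c_0$, and we put $\kappa=\eta h/n$.

\begin{definition}[good cut]\label{def:good}
Let $z_1\ge\dots\ge z_n$. For $1\le j<n$, \emph{cut $j$} separates $S_j=\{1,\dots,j\}$ from the other bins. A pair $(i,i')$ \emph{straddles} it if $i\le j<i'$. The cut is \emph{good} if every straddling pair satisfies
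\[
z_i-z_{i'}\ge\kappa(i'-i)-g .
\]
\end{definition}

\begin{theorem}\label{thm:fifo}
Let $n$ be sufficiently large and $m\ge n\ln^4n$. With probability at least $0.97$, the sorted load vector $z$ at the end of Phase~1 has $z_{\max}\le h/200$ and at least $0.999n$ good cuts. In that case its discrepancy is at least $\eta h/8$.
\end{theorem}

\paragraph{Analysis Overview.}
The long rounds generate the random walk of Lemma~\ref{lem:sum}. We need typical coordinates to reach order $h$. By then the extreme coordinates would be too large for Lemma~\ref{lem:forget}. The short rounds truncate the extreme coordinates and leave differences between typical ones almost unchanged.

\begin{proof}[Proof of Theorem~\ref{thm:fifo}]
Let $X^{(r)}$ and $z^{(r)}$ be the load vectors in round $r$ before and after the deletions. Then $z^{(r)}=X^{(r)}-z^{(r-1)}$, so
\begin{equation}\label{eq:alt}
(-1)^rz^{(r)}=\sum_{s\le r}(-1)^sX^{(s)} .
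\end{equation}
For each long round $r$, draw $\xi^{(r)}$ from $\nu$ independently of the past. If $z^{(r-1)}$ has range at most $h/70$, use Lemma~\ref{lem:forget} to couple $\xi^{(r)}$ so that it equals the centred $X^{(r)}$ except with probability $m^{-7}$. Let $W^{(r)}=\sum(-1)^s\xi^{(s)}$, summed over long rounds $s\le r$, and let $W$ be its final value. The number of long rounds lies between $c_0h^2/2$ and $c_0h^2$.

\emph{Step 1: the loads follow $W$.}
Call bin $i$ \emph{tame} at a given round if $|W_i^{(r)}|$ has not yet exceeded $h/20000$. Choose $c_0$ so small that Lemma~\ref{lem:sum}(a) yields the following two facts.
\begin{itemize}
\item With probability $1-o(1)$, no coordinate of $W^{(r)}$ is ever more than $h/400$ from its value at the start of the current epoch.
\item Each bin stays tame with probability at least $1-10^{-6}$. So with probability at least $0.99$, all but $10^{-4}n$ bins stay tame.
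\end{itemize}
There are at most $m^2$ rounds, so the following also hold with probability $1-o(1)$.
\begin{itemize}
\item Every coupling that we attempt succeeds.
\item After every short round, all loads are at most $h/250+g\le h/200$ (Lemma~\ref{lem:noise}).
\item If a short round $r$ starts with at least $n/2$ tame bins whose range is at most $h/9000$, then these bins have range at most $\Lambda$ in $X^{(r)}$ (Lemma~\ref{lem:flat}).
\end{itemize}
Assume all five events. We show by induction that $z^{(r)}$ has range at most $h/100$, and that for tame $i,j$
\begin{equation}\label{eq:track}
\bigl|(-1)^r(z^{(r)}_i-z^{(r)}_j)-(W^{(r)}_i-W^{(r)}_j)\bigr|\le\Lambda\cdot(\text{number of short rounds so far})\le\Lambda L .
\end{equation}
Consider a long round. The coupling is attempted, so by~\eqref{eq:alt} the left side of~\eqref{eq:track} does not change. The epoch began with range at most $h/200$, so the new range is at most $h/200+2\cdot h/400$. Now consider a short round. By~\eqref{eq:track} the tame bins start with range at most $h/10000+\Lambda L\le h/9000$. So the left side of~\eqref{eq:track} grows by at most $\Lambda$, and the new range is at most $h/200$. This completes the induction.

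\emph{Step 2: few bins are crowded.}
Let $k_0=\lceil g/(4\kappa)\rceil$ and $\rho=4\kappa k_0$, so that $\rho\ge g\ge\Lambda L$. Call $i$ \emph{crowded} if at least $k_0$ other bins $j$ have $|W_i-W_j|\le2\rho$. By Lemma~\ref{lem:sum}(b) and Markov's inequality, this has probability
\[
O\Bigl(\frac{n\rho}{k_0h\sqrt{c_0}}\Bigr)=O\Bigl(\frac{\eta}{\sqrt{c_0}}\Bigr).
\]
Choose $\eta$ to make this at most $10^{-6}$. Then, with probability at least $0.99$, at most $10^{-4}n$ bins are crowded. Assume this too. Call a bin \emph{bad} if it is crowded or not tame at the end. By~\eqref{eq:track}, any interval of length $\rho$ contains the final loads of at most $k_0$ bins that are not bad.

\emph{Step 3: most cuts are good.}
Sort the final loads. Call an index interval $[i,i+k]$ \emph{dense} if $z_i-z_{i+k}<\kappa k-g$. Then $k>g/\kappa$, so $k\ge4k_0-3$. Its loads are covered by $\lceil k/(4k_0)\rceil$ intervals of length $\rho$. Hence the number of its bins that are not bad is at most
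\[
k_0\Bigl\lceil\frac k{4k_0}\Bigr\rceil\le\frac{k+4k_0-1}4\le\frac{k+1}2 .
\]
So at least half the bins of every dense interval are bad. Take a minimal family of dense intervals that has the same union as all of them. It covers each bin at most twice, so the size of the union is at most four times the number of bad bins, that is, at most $0.0008n$. If cut $j$ is not good, then bin $j$ lies in this union. Thus at least $0.999n$ cuts are good.

Finally, the pair $(1,\lceil3n/4\rceil)$ straddles a good cut. So at least $n/4$ bins lie at least $\kappa(3n/4-1)-g\ge\eta h/2$ below the maximum, and the discrepancy is at least $\eta h/8$.
\end{proof}

\section{The Ratchet \& the Overload Lower Bound.}\label{sec:ratchet}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $m\ge n\ln^4n$, there is a two-colour schedule of capacity $m$ and length at most $m^3$ that ends with exactly $m$ balls and, with probability at least $0.9$, with
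\[
x_{\max}\ge m/n+c\,\Delta(m,n),
\]
where $\Delta$ is defined in~\eqref{eq:Delta}.
\end{theorem}

\paragraph{The Schedule.}
Run Phase~1, and call the remaining colour red and the other blue. Let $\ell=\lfloor\eta m/100\rfloor$. \emph{Phase~2} has three parts.
\begin{enumerate}[1.]
\item \emph{Calibration.} Insert $\ell$ blue balls, insert red balls until $m$ balls are present, and delete the blue balls.
\item \emph{Ratchet.} Perform $\lfloor\ell/2\rfloor$ rounds. In each, insert blue balls until $m-1$ balls are present, insert one red ball, and delete the blue balls.
\item \emph{Final fill.} Insert blue balls until $m$ balls are present.
\end{enumerate}
The total length is at most $m^3$. For the analysis, suppose Phase~1 ends as in Theorem~\ref{thm:fifo}. Number the bins by non-increasing load $z$ at that moment, and keep this numbering. Let $J$ be the set of good cuts. We also regard $J$ as a set of bins, identifying cut $j$ with bin $j$.

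\paragraph{Analysis Overview.}
For a load vector $x$ define
\[
F_j(x)=x(S_j)-jh+(m-|x|)\frac{j^2}{n^2}.
\]
This is the expected excess of $S_j$ at full capacity if it receives only the balls that it must accept. When $|x|=m$, the overload is at least $F_j(x)/n$. A ball \emph{crosses} cut $j$ if it crosses into $S_j$. Inserting a ball changes $F_j$ by
\begin{equation}\label{eq:incr}
\Bigl(\one[\text{both samples lie in }S_j]-\frac{j^2}{n^2}\Bigr)+\one[\text{the ball crosses }j].
\end{equation}
We call the first term the ball's \emph{sampling noise}. It has mean zero and is independent between balls. Fix any list of at most $m$ balls of Phase~2. By Hoeffding's maximal inequality, with probability at least $1-2/n$ all partial sums of their sampling noise, for all $j$, are at most
\[
\omega=\sqrt{m\ln n}
\]
in absolute value. Up to this error, $F_j$ of the red load can only increase during the ratchet. Lemma~\ref{lem:calib} shows that it does not start far below zero. Lemmas~\ref{lem:meet}--\ref{lem:few} show that red balls keep crossing good cuts as long as all $F_j$ with $j\in J$ are small.

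\paragraph{Analysis.}
We begin with the calibration.

\begin{lemma}\label{lem:calib}
With probability $1-o(1)$, the load vector $y$ after calibration satisfies $F_j(y)\ge-\omega-O(nL)$ for all $j\in J$.
\end{lemma}
\begin{proof}
Consider the $\ell$ blue insertions. By Lemma~\ref{lem:noise} we may assume that, at all times, the number of blue balls in each bin $i$ is within $g$ of the sum of their probabilities $p^b_i$. Fix $j\in J$. For each straddling pair put
\[
D_{ii'}=x_i-x_{i'}+7g,\qquad d_{ii'}=\kappa(i'-i)/2 .
\]
Initially $D_{ii'}\ge2d_{ii'}+6g$. We claim that $D_{ii'}\ge d_{ii'}$ throughout, for all straddling pairs.

Suppose the claim holds at the current time, and let $l$ be a bin with $x_{i'}\le x_l\le x_i$. If $l\le j$ then $d_{li'}\le D_{li'}\le D_{ii'}$, and if $l>j$ then $d_{il}\le D_{il}\le D_{ii'}$. So there are at most $4D_{ii'}/\kappa$ such bins. By~\eqref{eq:p},
\[
p_{i'}-p_i\le\frac{8D_{ii'}}{\kappa n^2}=\frac{8D_{ii'}}{\eta m}.
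\]
(If $x_i\le x_{i'}$, the left side is non-positive.) Now take the first violation of the claim, by a pair with values $D$ and $d$, and go back to the last time at which $D\ge2d+6g$. From then on $D\le2d+7g$. The drift has therefore lowered $D$ by at most $8\ell(2d+7g)/(\eta m)\le0.08(2d+7g)$. The deviations from the drift have lowered it by at most $4g$. This leaves $D\ge d$, a contradiction.

A blue ball can cross $j$ only by sampling a straddling pair with $x_i\le x_{i'}$. By the claim, such a pair has $i'-i\le14g/\kappa$. There are at most $(14g/\kappa)^2$ straddling pairs this close. A ball samples one of them with probability $O(g^2/h^2)=O(L/h)$. By a Chernoff bound, with probability $1-o(1)$ each good cut is crossed by $O(nL)$ blue balls. So $S_j$ receives at most $\ell j^2/n^2+\omega+O(nL)$ blue balls.

After the blue insertions the range is at most $h/200+2\ell/n+g\le h/70$. At least $m/2$ red insertions follow. By Lemma~\ref{lem:flat}, with probability $1-o(1)$ every $S_j$ then holds at least $jh-n\Lambda$ balls. Subtracting the blue balls and using $m-|y|=\ell$ proves the lemma.
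\end{proof}

Now fix one ratchet round and condition on its initial load vector $y$. The round inserts between $\ell/2$ and $\ell$ blue balls. Bins $i<i'$ \emph{meet} if $x_i\le x_{i'}$ at some time from the start of the round until just before the red insertion. Define
\[
Z=\sum_{i<i'\text{ that meet}}|J\cap[i,i')| .
\]

\begin{lemma}\label{lem:meet}
In expectation, the red ball crosses at least $\E Z/n^2$ good cuts. The expected total number of crossings of good cuts by the blue balls is at most $2m\,\E Z/n^2$.
\end{lemma}
\begin{proof}
A ball samples a given pair $i<i'$ with probability $2/n^2$. It can then go to $i$ only if $x_i\le x_{i'}$, and if it does, it crosses exactly the cuts in $[i,i')$. This gives the second claim. If $i$ and $i'$ meet, then either $x_i<x_{i'}$ throughout or they tie at some time. In the first case a red ball with these samples goes to $i$. In the second it does so with probability $1/2$, by tie symmetry. This gives the first claim.
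\end{proof}

We bound $\E Z$ from below in two ways. The first uses the fact that, when there are many bins, many of them have almost the same load shortly before the red insertion.

\begin{lemma}\label{lem:many}
There is a constant $c_1\in(0,1)$ with the following property. If $m\le c_1n^5$, $y_{\max}\le3h$, and $F_j(y)\le n\sqrt h$ for all $j\in J$, then $\E Z=\Omega(n^3/\sqrt h)$.
\end{lemma}
\begin{proof}
Let $A=\sqrt h$. We may assume $\E Z\le n^3/A$. By Lemma~\ref{lem:meet}, the expected number of blue crossings of good cuts is at most $2n^2A$. So there are good cuts $j_1\in[0.25n,0.3n]$ and $j_2\in[0.7n,0.75n]$ that are each crossed at most $50nA$ times in expectation.

Let $x$ be the state when $\lceil nA\rceil$ blue insertions remain; note that $nA=o(\ell)$. With probability at least $1/2$, both cuts have been crossed at most $500nA$ times, the sampling noise is at most $\omega\le nA$, and $x_{\max}\le4h$. Condition on a history up to $x$ with these properties. It suffices to show that the conditional expectation of $Z$ is $\Omega(n^3/A)$. By~\eqref{eq:incr},
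\[
x(S_{j_1})\le j_1h+502nA,\qquad x([n]\setminus S_{j_2})\ge(n-j_2)h-504nA .
\]
At least $n/A$ bins of $S_{j_1}$ have load at most $h+3000A$. Otherwise we would have $x(S_{j_1})\ge(j_1-n/A)(h+3000A)>j_1h+700nA$. Similarly, since $x_{\max}\le4h$, at least $n/A$ bins outside $S_{j_2}$ have load at least $h-3000A$.

Call the bins in $J\cap(j_1,j_2]$ \emph{middle} bins. There are at least $0.39n$ of them. Suppose at least $0.1n$ middle bins have load above $h+3000A$. Each of them meets the $n/A$ bins of $S_{j_1}$ just found, and the $r$-th of them is separated from those bins by at least $r$ good cuts. So $Z\ge n^3/(200A)$. The same holds if at least $0.1n$ middle bins have load below $h-3000A$.

In the remaining case, at least $0.19n$ middle bins have loads in an interval of length $6000A$. Split it into at most $10^5\sqrt A$ pieces of length at most $\sqrt A/10$. Let $k=\lfloor n/(10^7\sqrt A)\rfloor$, and choose $c_1$ so that $k\ge2$. We can form disjoint groups of $k$ middle bins, each with its loads in one piece, that together contain at least $0.1n$ bins.

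For $i\in J$, let $\mu_i$ be the number of bins of $J$ that $i$ meets. Let $i$ and $i'$ be distinct bins of one group. We claim that, with probability at least $1/2$, they meet or $\mu_i\ge n/10$.
\begin{itemize}
\item If at some time fewer than $n/8$ bins are strictly fuller than $i$, then $i$ meets at least $n/10$ bins of $J\cap S_{j_1}$.
\item As long as this has not happened, $p_i\ge1/(4n)$. So the probability that it never happens and $i$ receives fewer than $A/8$ of the remaining blue balls is $o(1)$.
\item By Lemma~\ref{lem:walk}, $|x_i-x_{i'}|$ moves at least $A/8$ times without reaching $0$ with probability at most $\sqrt8/10<0.3$.
\end{itemize}
This proves the claim. Since $k\le n/10$, summing over $i'$ gives $\E\mu_i\ge(k-1)/2$ for every bin in a group.

For $i<i'$ in $J$, the weight $|J\cap[i,i')|$ is their distance in the ordered set $J$. The distances from $i$ to $\mu_i$ other elements sum to at least $\mu_i^2/4$. Hence $Z\ge\frac18\sum_{i\in J}\mu_i^2$, whose conditional expectation is $\Omega(nk^2)=\Omega(n^3/A)$.
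\end{proof}

The second bound tolerates values of $F_j$ that are at least $n$ times larger. It uses the fact that the sampling noise of a whole round can close a gap of order $\sqrt h$ between neighbouring bins.

\begin{lemma}\label{lem:few}
There is a constant $C_1\ge1$ with the following property. If $1\le s\le\sqrt L$ and $F_j(y)\le sn^2\sqrt h$ for all $j\in J$, then $\E Z\ge ne^{-C_1s^2}$.
\end{lemma}
\begin{proof}
Let $B=sn^2\sqrt h$. Call a cut \emph{clean} if no straddling pair meets. Then $Z$ is at least the number of good cuts that are not clean. We may assume $\E Z\le n/1000$.

Let $X$ be the state just before the red insertion, and let $U_j$ be the total sampling noise of the blue balls at cut $j$. If $j$ is clean, then $F_j(X)=F_j(y)+U_j$ by~\eqref{eq:incr}. Taking second differences, whenever $j-1$, $j$ and $j+1$ are clean we have
\begin{equation}\label{eq:gap}
0<X_j-X_{j+1}=a_j+\zeta_j,
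\end{equation}
where
\[
a_j=2F_j(y)-F_{j-1}(y)-F_{j+1}(y)+2/n^2,\qquad \zeta_j=2U_j-U_{j-1}-U_{j+1}.
\]
The number $a_j$ is determined by $y$. The variable $\zeta_j$ is the centred sum, over the blue balls, of the independent variables $\one[I=j]-\one[I=j+1]$, where $I$ is the larger sampled index. For $j\ge n/4$, each of these has variance between $1/(2n)$ and $4/n$.

\emph{Many $a_j$ are small.}
By the inequalities of Markov and Chebyshev, the following events have probability at least $1/2$, $1-2/n$ and $0.9$, respectively:
\begin{itemize}
\item at most $0.002n$ good cuts are not clean;
\item $|U_j|\le\omega\le B$ for all $j$;
\item $|\zeta_j|>200\sqrt h$ for at most $0.001n$ indices $j\in[n/4,3n/4]$.
\end{itemize}
Fix an outcome in which all three hold. For at least $0.4n$ indices $j\in[n/4,3n/4]$, the cuts $j-1$, $j$ and $j+1$ are good and clean, and $|\zeta_j|\le200\sqrt h$. For such a $j$ we have $X(S_j)\le jh+2B$. Also, bin $j$ is the emptiest in $S_j$ and bin $j+1$ is the fullest outside it. Since $|X|=m-1$, averaging on each side of the cut gives
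\[
h-12B/n\le X_{j+1}<X_j\le h+8B/n .
\]
The intervals $(X_{j+1},X_j)$ for these $j$ are disjoint, so their total length is at most $20sn\sqrt h$. At least $0.2n$ of them therefore have length at most $100s\sqrt h$. By~\eqref{eq:gap}, there are at least $0.2n$ indices $j\in[n/4,3n/4]$ with
\begin{equation}\label{eq:small}
j-1,\ j,\ j+1\in J\qquad\text{and}\qquad a_j\le300s\sqrt h .
\end{equation}
Property~\eqref{eq:small} does not depend on the outcome that we used to establish it.

\emph{Small gaps close.}
Let $j$ be such an index. If $\zeta_j\le-300s\sqrt h$, then~\eqref{eq:gap} fails, so one of the three cuts is not clean. Split the blue balls into $k=\lceil s^2\rceil$ groups of nearly equal size. Each group contributes to $\zeta_j$ a sum of bounded, centred, independent terms with total variance $\Theta(h/k)$, and $h/k\to\infty$. By the Berry--Esseen theorem, this contribution is at most $-300\sqrt{h/k}$ with probability at least a constant $c_2>0$. The groups are independent, so $\Prob{\zeta_j\le-300s\sqrt h}\ge c_2^k$. Each cut belongs to at most three of the triples, so $\E Z\ge0.2n\,c_2^k/3$.
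\end{proof}

It remains to add up the crossings over all rounds.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R=\lfloor\ell/2\rfloor=\Theta(m)$. We choose a threshold $B$ and a rate $q$ as follows.
\begin{itemize}
\item If $m\le c_1n^5$, let $B=n\sqrt h$ and $q=c_3/\sqrt h$, where $c_3$ is the implicit constant of Lemma~\ref{lem:many}.
\item Otherwise let $s^2=\max\{1,\ln(m/n^7)/(4C_1)\}$, $B=sn^2\sqrt h$ and $q=e^{-C_1s^2}/n^2$.
\end{itemize}
We claim that
\begin{equation}\label{eq:min}
\min\{B,Rq\}=\Omega\bigl(n\Delta(m,n)\bigr).
\end{equation}
For $m\le c_1n^5$, both terms are $\Theta(n\sqrt h)$. For $c_1n^5<m\le n^7$, we have $s=1$ and $B\ge m/n^2$, while $Rq$ and $n\Delta$ are both $\Theta(m/n^2)$. For $m\ge n^7$, we have $B=\Theta(n\Delta)$ and
\[
Rq=\Omega\bigl((m/n^7)^{-1/4}\,m/n^2\bigr)=\Omega\bigl((m/n^7)^{1/4}\,n^2\sqrt h\bigr)=\Omega(n\Delta).
\]

Call a ratchet round \emph{active} if its initial load $y$ has $y_{\max}\le3h$ and $F_j(y)\le B$ for all $j\in J$. Let $Y_r\in[0,1]$ be the number of good cuts crossed by the red ball of round $r$, divided by $n$. By Lemmas~\ref{lem:meet}--\ref{lem:few}, in an active round $Y_r$ has conditional mean at least $q$. Then $e^{-Y_r}$ has conditional mean at most $1-(1-1/e)q\le e^{-0.6q}$. By Markov's inequality,
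\[
\Prob{\text{all rounds are active and }\textstyle\sum_rY_r\le Rq/2}\le e^{-0.1Rq}=o(1).
\]
By Lemma~\ref{lem:noise}, with probability $1-o(1)$ no load in Phase~2 exceeds $h/200+2h+g\le3h$. So with probability $1-o(1)$ there is a good cut $j$ with one of two properties: $F_j(y)>B$ at the start of some round, or at least $Rq/2$ red balls of the ratchet cross $j$.

The final load vector $x$ consists of the balls left after calibration, the $R$ red balls of the ratchet, and the final fill. With probability $1-o(1)$, the partial sums of sampling noise are at most $\omega$ for each of the last two lists, and the conclusion of Lemma~\ref{lem:calib} holds. In either of the two cases,~\eqref{eq:incr} then gives
\[
F_j(x)\ge\min\{B,Rq/2\}-3\omega-O(nL).
\]
We have $\omega+nL=o(n\sqrt h)$ and $\Delta(m,n)\ge\sqrt h$. So~\eqref{eq:min} yields $F_j(x)=\Omega(n\Delta(m,n))$. Since $|x|=m$, the overload is $\Omega(\Delta(m,n))$. Including Phase~1, the success probability is at least $0.97-o(1)\ge0.9$.
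\end{proof}

\end{document}
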